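# Sampling-and-Classification with Convex Hypotheses: Nearly Tight Worst-Case Bounds on Scale-Invariant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-and-classification (SAC) algorithms minimize a function by repeatedly learning a sublevel set and sampling from the learnt region. Yu and Qian analyzed them under conditions on where the classifier errs, and left their power under other conditions open. We study arbitrary consistent learners with convex hypotheses of VC-dimension $d$, with no condition on the errors. Suppose that the sublevel sets belong to the hypothesis class and are dilates of the solution space $K\subset\mathbb R^n$ about the optimum. Let $\tau$ be the halfspace depth of the optimum in $K$, and $\mu$ the volume fraction of the target. We show that every such learner succeeds with $\tilde O(nd\,\tau^{-1}\ln\frac1\mu)$ queries. For every $K$ and small $\mu$, some one-side-error learner needs $\Omega(\tau^{-1}\ln\frac1\mu)$ queries. On a family of boxes, some learner matches the whole upper bound up to logarithmic factors, provided that $n\ge C\ln(dn/\tau)$ and $\mu$ is small. Finally, enlarging each hypothesis by the factor $e^{1/n}$ before sampling removes the dependence on $\tau$. It gives a polynomial bound for every convex function whose sublevel sets lie in the class.

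## 1 Introduction

Many derivative-free optimizers alternate between sampling solutions and learning where the good ones lie. Yu and Qian [1] abstracted this cycle and studied the case where the learning step is a classification. Under their *error-target independence* condition, they reach level $\alpha^*$ on the Sphere functions with roughly $(1/\alpha^*)^{(n-1)/2}$ queries, against $(1/\alpha^*)^{n/2}$ for uniform search. They obtain a logarithmic dependence on $1/\alpha^*$ by adding either an active learner or a *one-side-error* condition.

Later analyses also assume that the hypotheses treat the unknown target well, through the error-target dependence [2, 3] or the shattering rate [4]. The closest result without such an assumption is due to Hashimoto, Yadlowsky and Duchi [5]. Their algorithm retains all past classifiers and abstains wherever two consistent hypotheses disagree. Its rate depends on a disagreement coefficient, which they bound for linear objectives. Exact sampling from sublevel sets is the idealized pure adaptive search [6]. Region-based nested sampling approximates it with enlarged regions [7], and a recent analysis of the volume missed by such regions is heuristic [8].

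In this work we ask how far the bounds of [1] can be improved when the learner is known only to fit its data with a convex set of bounded VC-dimension. The difficulty is that each hypothesis is trained on samples from the previous one. A region that was dropped is almost never seen again, and the next hypothesis may be arbitrary there. We show that, on scale-invariant functions, the answer is governed by the *halfspace depth* $\tau$ of the optimum.

Let the sublevel sets be the dilates of the solution space $K$, and let them belong to the hypothesis class. Let $e^{-L}$ be the volume fraction of the target, so that uniform search needs about $e^L$ queries. For failure probability $\delta$, put
$$\Gamma=\frac n\tau\Big(d+\ln\frac L\delta\Big).$$

- Every consistent convex learner succeeds with $O(L\Gamma\ln^5(2n/\tau))$ queries (Theorem 1).
- For every $K$ and small $\alpha^*$, a one-side-error learner of VC-dimension at most two needs $\Omega(L/\tau)$ queries (Theorem 2).
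- For $d\ge5$, $n\ge C\ln(dn/\tau)$ and polynomially small $\alpha^*$, there are a box of depth $\tau$ and a learner that need $\Omega(L\Gamma/\ln^2\Gamma)$ queries under every preset schedule (Theorem 3).
- With slightly enlarged hypotheses, every consistent convex learner minimizes every convex function whose sublevel sets are in its class, with $\tilde O(dn^3\ln\frac1{\alpha^*})$ queries (Theorem 4).

Theorem 1 makes the Sphere and Spike bounds of [1] logarithmic in $1/\alpha^*$ when the optimum is interior, after an initial sample that does not depend on $\alpha^*$. Our lower bounds concern the worst learner, so they limit every analysis that uses only consistency, convexity and VC-dimension. They differ in this respect from the lower bounds for all comparison-based algorithms in [9].

Section 2 sets up the framework and shows that errors do not accumulate. Section 3 proves the four theorems, and Section 4 concludes.

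## 2 The Framework with Convex Hypotheses

Throughout, $n\ge2$, $X\subset\mathbb R^n$ is a convex body, and $f:X\to\mathbb R$ is continuous with minimum $0$. We write $D_\alpha=\{x\in X:f(x)\le\alpha\}$, $|\cdot|$ for volume, and $\mathcal U_A$ for the uniform distribution on $A$. We fix $0<\delta\le1/4$ and $0<\alpha^*\le1/2$. The letters $C,c$ denote positive absolute constants. The notation $\tilde O$ hides powers of $\ln(2n/\tau)$ and of $\ln(\delta^{-1}\ln\frac1{\alpha^*})$.

### 2.1 The SAC Algorithms

We identify a hypothesis with its positive area, a Borel subset of $X$. A *schedule* consists of thresholds $\alpha_1>\dots>\alpha_T>0$, sample sizes $m_0,\dots,m_T\ge1$, and $\lambda\in[0,1]$. The SAC algorithm of [1], with uniform sampling in the positive area, first draws a set $S_0$ of $m_0$ points from $\mathcal U_X$. For $t=1,\dots,T$ it then does the following.

1. Label each $x\in S_{t-1}$ positive if $f(x)\le\alpha_t$, and negative otherwise.
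2. Pass the labeled data to the learner, which returns $h_t$.
3. Draw a set $S_t$ of $m_t$ independent points from $\lambda\,\mathcal U_{h_t}+(1-\lambda)\,\mathcal U_X$, or from $\mathcal U_X$ if $|h_t|=0$.

The algorithm makes $M=\sum_t m_t$ queries. It *succeeds* if some sample lies in $D_{\alpha^*}$. The probable-absolute-approximate query complexity of [1] is the $M$ needed for success with probability at least $1-\delta$.

**Definition 1 (Convex learner).** A *convex learner of dimension $d$* returns a hypothesis of least training error from a class of convex sets of VC-dimension at most $d$. Ties are broken arbitrarily. If the class contains the sublevel sets, this means that the learner is consistent.

**Definition 2 (Depth [10]).** The *depth* of a point $p$ in a convex body $K$ is the minimum of $|K\cap\Pi|/|K|$ over closed halfspaces $\Pi$ with $p$ on their boundary. It is at most $1/2$.

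If the origin is interior to $K$, the *gauge* $f_K(x)=\min\{r\ge0:x\in rK\}$ is our model of a scale-invariant function. For $f=f_K$ on $X=K$ we have $L=n\ln(1/\alpha^*)$. Norms have $\tau=1/2$.

A learner has *one-side error* if always $h_t\subseteq D_{\alpha_t}$. We do not impose error-target independence. Applied at the level $\alpha_t$, and combined with one-side error, it would force $|h_t\Delta D_{\alpha_t}|=0$ whenever $|D_{\alpha_t}|<|X|$.

We use five known facts, with the usual measurability conventions.

**(F1)** [11] Let $0<\xi\le1/2$, and draw $C\xi^{-1}(d\ln\frac1\xi+\ln\frac1\delta)$ independent labeled examples. With probability $1-\delta$, every hypothesis in a class of VC-dimension $d$ has $\mathrm{err}\le2\,\widehat{\mathrm{err}}+\xi$ and $\widehat{\mathrm{err}}\le2\,\mathrm{err}+\xi$. So if a member $h^*$ has error at most $\xi$, then every minimizer of the training error has error at most $7\xi$, and it differs from $h^*$ with probability at most $8\xi$.

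**(F2)** (Brunn–Minkowski; Grünbaum [12]) For nonempty sets, $|(1-s)A+sZ|\ge|A|^{1-s}|Z|^s$. The centroid of a convex body has depth at least $1/e$.

**(F3)** [13] If $x$ is uniform in a convex body and $\varphi$ is affine, then $(\mathbb E\varphi(x)^2)^{1/2}\Pr(|\varphi(x)|\le s)\le Cs$.

**(F4)** ([14, Theorem 1.5 and Corollary 1.6], building on [15, 16]) Let $x$ be uniform in a convex body with centroid $0$, and let $g$ be the centered Gaussian with the same covariance. For every gauge $\|\cdot\|$, symmetric or not, $\mathbb E\|x\|$ and $\mathbb E\|g\|$ are within a factor $C\ln n$ of each other.

**(F5)** (Displacement interpolation [17]) For bounded Borel sets $A,Z$ of positive volume, there is a coupling of $x\sim\mathcal U_A$ and $z\sim\mathcal U_Z$ such that $(1-s)x+sz$ has density at most $|A|^{s-1}|Z|^{-s}$ for every $s\in[0,1]$.

### 2.2 The Propagation of Errors

We first pass to a part of $K$ in which the optimum is deep. The construction is the one behind zonoid depth [18].

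**Lemma 1.** *If the origin is an interior point of depth $\tau$ in $K$, then there is a convex body $B\subseteq K$ with centroid $0$ and $|B|\ge\tau|K|$.*

*Proof.* The function $\nu\mapsto\int_K\max(0,1+\nu\cdot x)\,dx$ tends to infinity with $|\nu|$. Its gradient is $\int_{B_\nu}x\,dx$, where $B_\nu=\{x\in K:1+\nu\cdot x\ge0\}$. Take $B=B_\nu$ at a minimizer. It contains $K\cap\{\nu\cdot x\ge0\}$. ∎

Next, a convex set that covers most of $B$ contains most points of a larger body, once they are reflected and shrunk.

**Lemma 2.** *Let $B\subseteq Y$ be convex bodies, and let the origin have depth at least $1/4$ in $B$. Let $H$ be convex with $|B\setminus H|\le|B|/10$. Then $0\in H$, and there is an absolute constant $C_1$ such that, for $x\sim\mathcal U_Y$ and $a>0$,*
$$\Pr(-x/a\notin H)\le \frac{C_1\ln^2n}{a}\cdot\frac{|Y|}{|B|}.$$

*Proof.* Let $W$ be the closure of $B\cap H$, and let $V=|Y|/|B|$. Every halfspace through $0$ contains volume at least $(1/4-1/10)|B|\ge|B|/7$ of $W$. Hence $0$ is interior to $W$, and so to $H$. Let $\|\cdot\|$ be the gauge of $W$, and let $c_Y,c_W$ be the centroids of $Y$ and $W$.

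If $\varphi$ is linear and $\varphi\le1$ on $W$, then $0\le\varphi\le1$ on a fraction at least $1/(7V)$ of $Y$, and at least $1/7$ of $W$. By (F3), $|\varphi(c_Y)|\le CV$ and $|\varphi(c_W)|\le C$. Taking the supremum over $\varphi$ gives $\|-c_Y\|\le CV$ and $\|-c_W\|\le C$.

Now let $\varphi$ be any nonzero linear function, with standard deviation $s$ on $W$. By Chebyshev's inequality, $|\varphi-\varphi(c_W)|\le2s$ on a fraction at least $1/(2V)$ of $Y$. By (F3), its standard deviation on $Y$ is at most $CVs$. Thus $\mathrm{Cov}(Y)\preceq(CV)^2\,\mathrm{Cov}(W)$. By Jensen's inequality, the corresponding Gaussians satisfy $\mathbb E\|g_Y\|\le CV\,\mathbb E\|g_W\|$. Applying (F4) twice, with $w\sim\mathcal U_W$, gives
$$\mathbb E\|c_Y-x\|\le CV\ln^2n\;\mathbb E\|w-c_W\|\le CV\ln^2n\,(1+\|-c_W\|).$$
Hence $\mathbb E\|-x\|\le C_1V\ln^2n$. Markov's inequality finishes the proof. ∎

The following lemma is the main step. Each hypothesis is assumed accurate only inside a slight enlargement of its predecessor, and the conclusion is that it is accurate everywhere. We write $Q=e^{1/n}$.

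**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $0<v\le1$, $\Lambda=\ln(2n/v)$ and $0<\varepsilon\le c_0v/(n\Lambda^4)$. Let $K_0\supseteq\dots\supseteq K_t$ and $B_0\supseteq\dots\supseteq B_t$ be convex bodies with*
$$B_j\subseteq K_j,\qquad|B_j|\ge v|K_j|,\qquad|K_j|\ge(1-\varepsilon)|K_{j-1}|.$$
*Let $H_0=K_0,H_1,\dots,H_t$ be bounded convex Borel sets. For $j<t$, let $G_j=p_j+Q(H_j-p_j)$, where $p_j$ has depth at least $1/4$ in $B_j$. Suppose that $E_j=(H_j\Delta K_j)\cap G_{j-1}$ satisfies $|E_j|\le\varepsilon|K_j|$ for $1\le j\le t$. Then*
$$|K_t\setminus H_t|\le|K_t|/100\qquad\text{and}\qquad|H_t\setminus K_t|\le|K_t|/10.$$

The first part of the proof follows the idea of Borell's lemma [19]. The second combines (F5) with an accounting like that for cup games [20].

*Proof.* We will choose a large constant $\kappa$, and then $c_0$ so that $\beta=2\kappa c_0\le1/1600$ is small. Let $Y$ stand for either of the letters $B,K$, and set
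$$a_B=\kappa\Lambda^3,\qquad a_K=\kappa\Lambda^3/v,\qquad\sigma_Y=\frac{Q-1}{1+a_Y}\in\Big[\frac1{2na_Y},1\Big].$$
Then $\varepsilon/\sigma_K$ and $\varepsilon/(v\sigma_B)$ are at most $\beta/\Lambda\le\beta$.

Call $x$ *$(Y,j)$-regular* if $p_j-(x-p_j)/a_Y\in H_j$. Since $1+\sigma_Y+\sigma_Ya_Y=Q$, convexity gives
$$y+\sigma_Y(y-x)\in G_j\quad\text{for all }y\in H_j\text{ and all }(Y,j)\text{-regular }x.\tag{1}$$
Whenever $|B_j\setminus H_j|\le|B_j|/10$, Lemma 2 shows that $p_j\in H_j$, so that $H_j\subseteq G_j$. It also shows that
$$\text{all but a fraction }C_1/(\kappa\Lambda)\text{ of }Y_j\text{ is }(Y,j)\text{-regular}.\tag{2}$$

**False negatives.** We prove by induction on $j$, for both letters together, that
$$|Y_j\setminus H_j|\le4\varepsilon|K_j|/\sigma_Y\le|Y_j|/400.\tag{3}$$
This is clear for $j=0$. Assume it for $j-1$. Put $\eta=|Y_{j-1}\setminus H_{j-1}|$ and $N=Y_{j-1}\setminus G_{j-1}$. Let $A$ be the set of $(Y,j-1)$-regular points of $Y_{j-1}$. By (2), $|A|\ge|Y_{j-1}|/2\ge e\eta$.

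For $z\in N$ and $x\in A$, the point $(z+\sigma_Yx)/(1+\sigma_Y)$ lies in $Y_{j-1}$. By (1), it is not in $H_{j-1}$. So (F2) gives $\eta^{1+\sigma_Y}\ge|N||A|^{\sigma_Y}$, and therefore
$$|N|\le e^{-\sigma_Y}\eta\le(1-\sigma_Y/2)\eta.$$
We have $Y_j\setminus H_j\subseteq N\cup E_j$. Also $\varepsilon\le\sigma_Y/4$, so $(1-\sigma_Y/2)|K_{j-1}|\le(1-\sigma_Y/4)|K_j|$. Hence
$$|Y_j\setminus H_j|\le(1-\sigma_Y/4)\,4\varepsilon|K_j|/\sigma_Y+\varepsilon|K_j|,$$
which is (3). This proves the first conclusion.

**False positives.** Write $K=K_t$ and $\sigma=\sigma_K$, and normalize $|K|=1$. Extend all sequences to negative indices by repeating their terms of index $0$, with $E_j=\emptyset$ for $j\le0$. Let $J$ be the least power of two with $J\ge2/\sigma$. Since $J\varepsilon\le4\beta$, we have $|K_j|\le2$ for $j\ge t-J$.

Let $U=\bigcup_{j=t-J}^t(K\setminus H_j)$. From $K\setminus H_j\subseteq(K\setminus H_{j-1})\cup E_j$ and (3), we get
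$$|U|\le8\varepsilon/\sigma+2J\varepsilon\le16\beta\le1/100.$$

Suppose that $|H_t\setminus K|>1/10$. Intersecting $H_t$ with a suitable dilate of $K$ gives a convex set $H'$ with $H_t\cap K\subseteq H'\subseteq H_t$ and $|H'\setminus K|=1/10$. Put
$$A=K\setminus U,\qquad Z=H'\setminus(K\cup E_t).$$
Then $|A|\ge0.99$, $|Z|\ge0.09$, and $Z$ is disjoint from $G_{t-1}$.

Take the coupling $(x,z)$ of (F5), and let $\gamma(s)=x+s(z-x)$. For $s\in[0,1]$, the point $\gamma(s)$ lies in $H'$ and has density at most $12$. Moreover,
$$\Pr(\gamma(1/2)\notin A)\le\frac{|H'\setminus K|+|U|}{\sqrt{|A||Z|}}<\frac12.\tag{4}$$

Let $F_j=0$ if $x$ is $(K,j)$-regular, and $F_j=1$ otherwise. For $t-J<j\le t$, define
$$\ell_j=\big|\{s\in[0,1]:\gamma(s)\in E_j\}\big|+\tfrac\sigma2F_{j-1}.$$
The density bound and (2) give
$$\mathbb E\ell_j\le24\varepsilon+\frac{2\sigma C_1}{\kappa\Lambda}\le\frac\sigma\Lambda\Big(24\beta+\frac{2C_1}\kappa\Big).\tag{5}$$
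Put $\ell^{(k)}=\ell_t+\dots+\ell_{t-k+1}$. We claim that
$$\gamma(1/2)\in A\ \Longrightarrow\ \ell^{(k)}\ge k\sigma/4\ \text{ for some }1\le k\le J.\tag{6}$$

Assume that $\gamma(1/2)\in A$. For $t-J\le j<t$, let $u$ and $u_j$ be the suprema of the times $s\in[0,1]$ at which $\gamma(s)$ lies in $K$ and in $K\cap H_j$, respectively. Then $1/2\le u_j\le u\le1$, so the gap $g_j=u-u_j$ lies in $[0,1/2]$.

Set $u_j^+=u_j+\frac\sigma2(1-F_j)$. Then $\gamma(s)\in G_j$ for $0\le s<u_j^+$. If $F_j=1$, this follows from $H_j\subseteq G_j$. If $F_j=0$, it follows from (1) with $y=\gamma(s/(1+\sigma))$, because $u_j^+\le(1+\sigma)u_j$.

For $t-J<j<t$, the segment lies in $E_j$ at all times in $(u_j,\min(u,u_{j-1}^+))$. Hence
$$g_j\le\max(0,\,g_{j-1}-\sigma/2)+\ell_j.\tag{7}$$
Since $z\notin G_{t-1}$, we have $u_{t-1}^+\le1$. The segment therefore lies in $E_t$ at all times in $(u,u_{t-1}^+)$, which gives $g_{t-1}\ge\sigma/2-\ell_t$.

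Suppose that $\ell^{(k)}<k\sigma/4$ for all $k\le J$. We show by induction that $g_{t-k}\ge k\sigma/2-\ell^{(k)}$. The case $k=1$ was just proved. If the bound holds for some $k<J$, then (7) gives
$$\max(0,\,g_{t-k-1}-\sigma/2)\ge k\sigma/2-\ell^{(k+1)}>0,$$
which yields the bound for $k+1$. At $k=J$ we obtain $g_{t-J}>J\sigma/4\ge1/2$. This is impossible, so (6) holds.

Round the $k$ in (6) up to a power of two. By (4), with probability more than $1/2$ some power of two $k\le J$ has $\ell^{(k)}\ge k\sigma/8$. There are at most $C\Lambda\ln\kappa$ such powers. By (5) and Markov's inequality, the same probability is at most $C(\beta+1/\kappa)\ln\kappa$. This is less than $1/2$ when $\kappa$ is large and $\beta$ is then small, a contradiction. ∎

## 3 SAC Algorithms vs. the Depth of the Optimum

### 3.1 A Logarithmic Upper Bound

We allow the sublevel sets to be only approximately dilates of one body. The learner then need not fit its data exactly.

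**Theorem 1.** *Let the origin be an interior point of depth $\tau$ in a convex body $K\subseteq X$. Put $V=|X|/|K|$, $r_t=e^{-t/n}$ and $\xi=c_0\tau/(48n\ln^4(2n/\tau))$. Suppose that*
$$|D_{\alpha_t}\Delta\,r_tK|\le\xi|r_tK|\qquad(1\le t\le T).$$
*Take any convex learner of dimension $d$ whose class contains every $r_tK$. Take $\lambda=1/2$ and*
$$m_0=\Big\lceil\frac{CV}\xi\Big(d\ln\frac V\xi+\ln\frac1\delta\Big)\Big\rceil,\qquad m_t=\Big\lceil\frac C\xi\Big(d\ln\frac1\xi+\ln\frac T\delta\Big)\Big\rceil\quad(t\ge1).$$
*Then SAC samples a point of $D_{\alpha_T}$ with probability at least $1-\delta$. In particular, for $f=f_K$ on $X=K$, it succeeds with $O(L\Gamma\ln^5(2n/\tau))$ queries.*

*Proof.* We apply Lemma 3 with $v=\tau$, $\varepsilon=48\xi$, $K_j=K$, $p_j=0$, and $H_j=h_j/r_j$ for $j\ge1$. We take $B_j=B$ from Lemma 1, in which the origin has depth at least $1/e$. For $j\ge2$ we have $G_{j-1}=h_{j-1}/r_j$.

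Under $\mathcal U_X$, the hypothesis $r_1K$ has error at most $\xi/(eV)$. By (F1), $|h_1\Delta\,r_1K|\le8\xi|r_1K|$ except with probability $\delta/3$. This gives $|E_1|\le\varepsilon|K|$.

Let $t\ge2$, and suppose that $|E_j|\le\varepsilon|K|$ for all $j<t$. By Lemma 3,
$$|r_tK|\le|h_{t-1}|\le3|r_tK|.$$
The distribution of $S_{t-1}$ has density at most $1/|h_{t-1}|$, so $r_tK$ has error at most $\xi$ under it. On $h_{t-1}$ the density is at least $1/(2|h_{t-1}|)$. By (F1), except with conditional probability $\delta/(3T)$,
$$|(h_t\Delta\,r_tK)\cap h_{t-1}|\le16\xi|h_{t-1}|\le\varepsilon|r_tK|.$$
This says that $|E_t|\le\varepsilon|K|$.

If no step fails, Lemma 3 applies at time $T$. Each point of $S_T$ then lies in $D_{\alpha_T}$ with probability at least $(0.99-\xi)/2.2\ge1/3$. They all miss it with probability at most $\delta/3$. For the last assertion, take $\alpha_t=r_t$ and $T=\lceil L\rceil$. ∎

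**On the Sphere and Spike Function Classes.** These are the two test classes of [1], both defined on a unit cube. A Sphere function is $\|x-x^*\|_2^2/n$. A Spike function is a non-convex radial function that equals $\|x-x^*\|_2/\sqrt n$ where this is below $1/20$, and is at least $1/20$ elsewhere.

**Proposition 1.** *Let $f$ be a Sphere or Spike function with $x^*$ interior to the cube. There is a schedule under which every learner that minimizes the training error over balls succeeds, with probability at least $1-\delta$, using $m_0+\tilde O(n^3\ln\frac1{\alpha^*})$ queries. Here $m_0$ does not depend on $\alpha^*$.*

*Proof.* Translate $x^*$ to the origin. Let $K\subseteq X$ be a ball about it of radius less than $\sqrt n/20$. Every $r_tK$ is a sublevel set, $\tau=1/2$, and balls intersected with $X$ have VC-dimension at most $n+1$. Apply Theorem 1 with $T=O(n\ln\frac1{\alpha^*})$. ∎

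The corresponding bounds in [1] have exponents $(n-1)/2$ and $n-1/2$ in $1/\alpha^*$. The second is stated there for the smallest covering sphere, which need not minimize the training error. Our initial cost $m_0$ is exponential in $n$. Theorem 4 removes it for the Sphere class.

**On Smooth Functions.** The approximation allowed in Theorem 1 covers any nondegenerate global minimum.

**Proposition 2.** *Let $f$ have a unique global minimizer $x^*$, interior to $X$, at which it is twice differentiable with positive definite Hessian. There is a schedule under which every learner that minimizes the training error over ellipsoids succeeds, with probability at least $1-\delta$, using $m_0+\tilde O(n^4\ln\frac1{\alpha^*})$ queries. Here $m_0$ depends on $f$ but not on $\alpha^*$.*

*Proof.* Put $x^*=0$, and write $f(x)=(1+o(1))\,x^\top Ax$. By compactness, as $\alpha\to0$ the set $D_\alpha$ lies between the ellipsoids $\{x^\top Ax\le(1\pm o(1))\alpha\}$. So for small $\alpha_0\le1$, Theorem 1 applies to $K=\{x^\top Ax\le\alpha_0\}$ and $\alpha_t=\alpha_0r_t^2$, with $\tau=1/2$ and $d=O(n^2)$. ∎

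### 3.2 Two Lower Bounds

In this subsection $X=K$, $f=f_K$, and the thresholds lie in $(0,1]$. The learners depend on $K$ but not on the schedule, and their classes contain all sublevel sets. We first show that the factor $1/\tau$ is needed for every body.

**Theorem 2.** *Let the origin be an interior point of depth $\tau$ in $K$. There is a consistent one-side-error convex learner of dimension $2$ such that, for all $\alpha^*\le(\tau/2n)^2$, success with probability $3/4$ requires $M\ge L/(16\tau)$. This holds even if the schedule is chosen adaptively.*

*Proof.* Normalize $|K|=1$. Choose $\nu$ with $|K\cap\{\nu\cdot x\ge0\}|=\tau$ and $\min_K\nu\cdot x=-1$. Let the minimum be attained at $p$.

The learner is a closure algorithm [21]. It returns $\rho K\cap\{\nu\cdot x\le b\}$, where $\rho$ and $b$ are the maxima of $f$ and of $\nu\cdot x$ over the positive examples. If there are none, it returns $\emptyset$. It is consistent and has one-side error. Among any three points, some two attain both maxima, so the class has VC-dimension at most $2$.

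Put $\theta=\tau/(2n)$. The set $\theta p+(1-\theta)(K\cap\{\nu\cdot x<0\})$ lies in $K\cap\{\nu\cdot x<-\theta\}$. Therefore
$$|K\cap\{\nu\cdot x\ge-\theta\}|\le\tau+n\theta=3\tau/2\le3/4.$$
Call $x$ *useful* if $\nu\cdot x\ge-\alpha^*$. Every point of $D_{\alpha^*}$ is useful. Let $r=\alpha^*/\theta$. For $r\le s\le1$, the useful points form a fraction at most $3\tau/2$ of $sK$.

Reveal the samples one at a time. Let $z$ be the least value of $f$ on the useful samples so far, with $z=1$ if there are none. Put $\Phi=-n\ln\max(z,r)$. Suppose that $z>r$, and let $r\le s\le z$. We claim that the next sample is useful and has $f\le s$ with probability at most $6\tau(s/z)^n$.

This is clear for a draw from $\mathcal U_K$. A hypothesis with $b<-\alpha^*$ contains no useful point. A hypothesis with $b\ge-\alpha^*$ contains an earlier useful sample, so $\rho\ge z$. It also contains every point of $\rho K$ that is not useful, so its volume is at least $z^n/4$. The claim follows.

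Thus one sample increases $\Phi$ by at least $w>0$ with probability at most $6\tau e^{-w}$. Hence $\mathbb E\Phi\le6\tau M$ at the end. On success, $\Phi=n\ln(\theta/\alpha^*)\ge L/2$. So $\frac34\cdot\frac L2\le6\tau M$. ∎

For example, let $K$ be the unit ball centered at $(1/2,0,\dots,0)$. Then $f_K$ is convex and within a factor $2$ of the Euclidean norm. However, $K\cap\{x_1\le0\}$ lies in a ball of radius $\sqrt3/2$, so $\tau\le(3/4)^{n/2}$. A one-side-error learner can therefore be exponentially slow in $n$ on a function whose sublevel sets are all balls.

The other factors in Theorem 1 are needed as well. They are caused by false positives.

**Theorem 3.** *There are absolute constants $C,c>0$ with the following property. Let $0<\tau\le1/2$, $d\ge5$, $n\ge C\ln(dn/\tau)$ and $\alpha^*\le(\delta\tau/(dn))^C$. Put $b=\tau/(1-\tau)$ and $K=[-b,1]\times[-1,1]^{n-1}$. Then the origin has depth $\tau$ in $K$. There is a consistent convex learner of dimension $d$ for which every preset schedule that succeeds with probability $1-\delta$ has*
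$$M\ge c\,L\Gamma/\ln^2\Gamma.$$

*Proof.* The symmetric box $K\cap(-K)$ is a fraction $2\tau$ of $K$, and $K\cap\{x_1\le0\}$ is a fraction $\tau$. So the depth is $\tau$.

**The learner.** Let $q=\lceil400\ln(dn/\tau)\rceil\le n-1$ and $k=\lfloor(d-2)/(2q+2)\rfloor$. Then $d/(7q)\le k+1\le d$. A *sign vector* has entries $\pm1$ in coordinates $2,\dots,q+1$ and zeros elsewhere. For $\rho>0$ and a set $R$ of at most $k$ sign vectors, define the *box* $O_\rho=\{x\in K:f(x)<\rho\}$ and the *tube*
$$T_{\rho,R}=\{x\in K:\ x_1<\rho,\ \ |x_i|<\rho\ (i\ge2),\ \ \omega\cdot x<q\rho/4\ (\omega\in R)\}.$$

The class consists of these sets, the sublevel sets, and $\emptyset$. It is a union of at most $2^{(q+1)k+1}$ chains under inclusion. If it shatters $s$ points, then $2^s\le2^{(q+1)k+1}(s+1)$. This gives $s\le\max(5,2(q+1)k+2)\le d$.

If there is no positive example, the learner returns $\emptyset$. Otherwise, let $\rho$ be the least value of $f$ on a negative example, or $2$ if there is none. The learner returns a consistent tube $T_{\rho,R}$ if one exists. If none exists, it returns the box $O_\rho$, which is consistent and contains $D_{\alpha_t}$. We say that $h_t$ is a box only in this last case.

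**Success needs a long run of boxes.** Put $r=(\alpha^*)^{1/3}$. The bound on $\alpha^*$ gives $L\Gamma\le\delta\tau/r$, so we may assume that $M\le\delta\tau/r$. Call a sample *lucky* if either of the following holds:

- it is drawn from $\mathcal U_K$ or from a tube, and has $f\le r$;
- it is drawn from a box $O_\rho$ with $\rho>r^2$, and has $f\le r^3$.

In a tube, $x_1$ is uniform on an interval containing $[-b,0]$, while $f\le r$ requires $x_1\in[-br,r]$. It follows that each sample is lucky with probability at most $r/\tau$. Hence the event $\mathcal E$ of success without a lucky sample has probability at least $1-2\delta\ge1/2$.

Let $t_0$ and $t_1$ be the first indices with $\alpha_t\le r$ and $\alpha_t\le r^2$, respectively. On $\mathcal E$, the successful sample comes from a box $h_s=O_\rho$ with $\alpha_s<\rho\le r^2$. So these indices exist and $s\ge t_1$.

If $t\ge t_0$ and $h_t$ is a box, then $S_{t-1}$ contains a positive example. On $\mathcal E$ this example is not lucky, so $t\ge2$ and $h_{t-1}$ is a box. Put $I=\{t_0,\dots,t_1\}$. By backward induction, on $\mathcal E$ both $h_{t-1}$ and $h_t$ are boxes for every $t\in I$.

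Given that $h_{t-1}$ is a box, each point of $S_{t-1}$ is positive with probability at most $(\alpha_t/\alpha_{t-1})^n$. Hence $m_{t-1}(\alpha_t/\alpha_{t-1})^n\ge1/2$ for $t\in I$. Taking logarithms and summing,
$$\sum_{t\in I}\ln(2m_{t-1})\ge n\ln(1/r)=L/3.\tag{8}$$

**Each box needs many samples.** Fix $t\in I$, write $m=m_{t-1}$, and condition on a past in which $h_{t-1}$ is a box. Each point of $S_{t-1}$ is then uniform in some dilate of $K$. Call it *low* if $f(x)=-x_1/b$. This happens independently with probability $\tau/n$. The tube $T_{\rho,\emptyset}$ contains all positive examples, and any negative example in it is low.

For a sample $y$, let $\omega(y)$ be the sign vector that agrees with $y$ in sign. Consider the conditions
$$\omega(y)\cdot y\ge qf(y)/4,\qquad\omega(y)\cdot z\le qf(z)/4\qquad\text{for all distinct samples }y,z.\tag{9}$$
They are invariant under scaling each point, so we may take the points uniform in $K$. By Hoeffding's inequality, the first fails for a given $y$ with probability at most $e^{-q/8}$. The second fails for a given pair with probability at most
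$$\Pr(f(z)<1/2)+\Pr(\omega(y)\cdot z>q/8)\le2^{-n}+e^{-q/128}.$$
So (9) fails with probability at most $3m^2e^{-q/128}$. If (9) holds and at most $k$ samples are low, then $R=\{\omega(y):y\text{ is low and negative}\}$ gives a consistent tube.

Put $m'=n(k+1)/(4\tau)$, and suppose that $m\le m'$. More than $k$ samples are low with probability at most $1/4$. By the choice of $q$, (9) fails with probability less than $1/4$. Then $h_t$ is a box with probability less than $1/2$, which contradicts $\Pr(\mathcal E)\ge1/2$. Hence $m_{t-1}>m'$ for every $t\in I$.

Also, $h_t$ is not a box if no sample is low, and this has probability at least $e^{-2\tau m/n}$. Thus
$$1-2\delta\le\prod_{t\in I}\big(1-e^{-2\tau m_{t-1}/n}\big),\qquad\text{so}\qquad\sum_{t\in I}e^{-2\tau m_{t-1}/n}\le3\delta.$$
Consequently, at most $3\sqrt{\delta L}$ indices $t\in I$ have $m_{t-1}<m'':=\frac n{4\tau}\ln\frac L\delta$. They contribute at most $3\sqrt{\delta L}\,\ln\frac{nL}{\tau\delta}$ to (8). Our assumptions give $L\ge C^2\ln^2(n/\tau)$, so this contribution is at most $L/6$ when $C$ is large.

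The remaining indices contribute at least $L/6$ to (8). They all have $m_{t-1}\ge m_*:=\max(m',m'')$, and $c\Gamma/\ln\Gamma\le m_*\le\Gamma$. Since $m/\ln(2m)$ increases for $m\ge2$,
$$M\ge\frac L6\cdot\frac{m_*}{\ln(2m_*)}\ge\frac{c\,L\Gamma}{\ln^2\Gamma}.\qquad∎$$

### 3.3 An Enlargement That Removes the Depth

Both lower bounds use the rule that guided samples come from the positive area. The general sampling-and-learning framework of [1] allows other distributions. Define *enlarged SAC* by replacing $\mathcal U_{h_t}$ with the uniform distribution on
$$X\cap\big(p_t+e^{1/n}(h_t-p_t)\big),\qquad\text{where }p_t\text{ is the centroid of }h_t.$$
This is the enlargement heuristic of nested sampling [7]. It needs neither scale invariance nor an interior optimum.

**Theorem 4.** *Let $f:X\to[0,1]$ be continuous and convex with minimum $0$. Take any convex learner of dimension $d$ whose class contains the sublevel sets of $f$. There is a schedule, depending only on $n,d,\alpha^*,\delta$, under which enlarged SAC succeeds with probability at least $1-\delta$ using*
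$$O\Big(n^3\ln^9(2n)\,\ln\frac1{\alpha^*}\,\Big(d+\ln\frac{\ln(2/\alpha^*)}\delta\Big)\Big)$$
*queries.*

*Proof.* Let $\varepsilon=c_0/(n\ln^4(2n))$, $\alpha_t=(1-\varepsilon/n)^t$, $T=\lceil\frac n\varepsilon\ln\frac1{\alpha^*}\rceil$ and $\lambda=1/2$. Take every $m_t=\lceil\frac C\varepsilon(d\ln\frac1\varepsilon+\ln\frac T\delta)\rceil$. The total is as stated.

We apply Lemma 3 with $v=1$, $B_j=K_j=D_{\alpha_j}$ and $H_j=h_j$, where $h_0=K_0=X$. By convexity of $f$, shrinking $K_{j-1}$ by the factor $1-\varepsilon/n$ about a minimizer gives a subset of $K_j$. So $|K_j|\ge(1-\varepsilon)|K_{j-1}|$.

Suppose that the conclusion of Lemma 3 holds at time $j-1$, as it does at time $0$. By (F2), every halfspace through the centroid $p_{j-1}$ contains a fraction at least $0.99/e-0.1>1/4$ of $K_{j-1}$. So $p_{j-1}$ has the required depth.

Moreover, $|G_{j-1}|\le1.1e|K_{j-1}|\le4|K_j|$. The points of $S_{j-1}$ therefore have density at least $1/(8|K_j|)$ on $G_{j-1}\cap X$, which contains $E_j$. By (F1) with $\xi=\varepsilon/64$, we have $|E_j|\le\varepsilon|K_j|$ except with conditional probability $\delta/(2T)$. Lemma 3 then gives its conclusion at time $j$.

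At the end, $G_T\supseteq h_T$ and $|G_T|\le3|K_T|$. Each point of $S_T$ lies in $K_T\subseteq D_{\alpha^*}$ with probability at least $0.99/6$. They all miss it with probability at most $\delta/2$. ∎

**On the Sphere Function Class.** With any consistent ball learner, Theorem 4 gives $\tilde O(n^4\ln\frac1{\alpha^*})$ queries for every $x^*$ in the cube, with no initial cost.

**On the Off-Center Ball.** For the example after Theorem 2 and small $\alpha^*$, the learner of that theorem needs $\Omega((4/3)^{n/2}\,n\ln\frac1{\alpha^*})$ queries. With enlargement, the same learner needs only $\tilde O(n^3\ln\frac1{\alpha^*})$.

## 4 Discussions and Conclusions

On scale-invariant functions, the worst-case cost of SAC with consistent convex learners is logarithmic in the inverse volume of the target. For each body and small $\alpha^*$, its coefficient is $1/\tau$ up to a factor $\tilde O(nd)$. In the range of Theorem 3, the whole bound $L\Gamma$ is tight up to logarithmic factors. One-side error does not remove the factor $1/\tau$, whereas deliberately sampling slightly outside the hypothesis does.

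Convexity of the hypotheses cannot be dropped. On a Sphere function, consider a learner that receives $m$ examples and returns the union of two sets. The first is the largest consistent open ball about $x^*$. The second is a slab $\{u<x_1<u+1/(m+1)\}$ in the cube that contains no example. This learner is consistent, has bounded VC-dimension, and makes no false negatives. Yet each of its hypotheses has volume at least $1/(M+1)$. The success probability is thus at most $M(M+1)|D_{\alpha^*}|$, so $M=\Omega(|D_{\alpha^*}|^{-1/2})$. False positives of this size are the worst case behind the negative result of [1, Proposition 1]. Lemma 3 shows that, in the setting of Theorem 1, convex hypotheses cannot produce them.

Our lower bounds use learners designed for the given body, and a well-chosen learner can do better. We do not know whether the factor $nd$ is needed for a particular class such as balls, or whether Theorem 4 is tight. Its exponent exceeds that of algorithms designed for convex functions [22]. Its content is that every consistent convex learner will do.
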